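# The Span of Local Models in Sparse Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal weighted average (OWA) of Izbicki and Shelton merges $m$ locally trained models by using data to choose a point in their linear span. We ask how close this span can come to an $s$-sparse parameter in $\mathbb R^d$, with $n$ points per machine, when the local learners and the weights are both chosen as well as possible. Fix $0<\kappa<1/2$. For linear and logistic regression with normalized features, $d/s\to\infty$ and $m\le(d/s)^{1-\kappa}$, the worst-case squared distance is at least of order $s\log(d/s)/n$, the usual single-machine rate. For Gaussian regression with orthogonal design and $m\le d^{1/2-\kappa}$, the minimax order is $(s/n)\log(1+d/sm)$. In that model we also find the sharp recovery threshold for equal-magnitude signals and symmetric learners, when $s=d^a$, $m=d^b$, $a,b>0$ and $a+b<1$. Local lassos attain this threshold. Learned weights improve on fixed weights in an explicit region, which lies inside $a<1/3$.

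**Keywords:** distributed machine learning · sparse linear models · minimax lower bounds

## 1 Introduction

High dimensional datasets are often spread over many machines, and the models we want from them are often sparse. Suppose $m$ machines hold $n$ points each, and $s$ of the $d$ features matter. For well-conditioned designs, pooling the data gives squared error of order $s\log(d/s)/mn$. Non-interactive algorithms try to match this with one message per machine. Two kinds of merge procedure are common:

*Coordinatewise merges* debias the local models, average them, and threshold the result [2, 12]. They can attain the pooled rate, but they need a debiasing formula for the model at hand.

*Span merges* return a linear combination of the local models. Naive averaging fixes the weights in advance. The optimal weighted average (OWA) of Izbicki and Shelton [11] learns them from data. Span merges work with any local solver, and the experiments in [11] use L1 regularization. The error bound there, however, depends on $d$ rather than $s$.

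In this paper, we ask whether any local learners make the span pass close to a sparse parameter. For fixed weights, this is a question about bias and variance. Learned weights escape that analysis. They can single out lucky machines, and they can be arbitrarily large and cancel one another. We therefore study the span itself.

We prove three results, where $\kappa>0$ is any small constant.

(i) For linear and logistic regression with normalized features, $d/s\to\infty$ and $m\le(d/s)^{1-\kappa}$, no local learners improve on the order $s\log(d/s)/n$. For orthogonal Gaussian regression with $s=d^{o(1)}$ and $m=d^b$, $0<b<1$, our bound has the exact constant.

(ii) For orthogonal Gaussian regression with $m\le d^{1/2-\kappa}$, the best possible order is $(s/n)\log(1+d/sm)$ for every $s$. In this rate, $m$ divides the dimension, whereas pooling would divide the noise variance.

(iii) For orthogonal Gaussian regression, equal-magnitude signals and symmetric learners, we locate the signal strength at which the span passes from nearly orthogonal to the parameter to nearly containing it. Here $s$ and $m$ are positive powers of $d$ whose exponents sum to less than one. The result says exactly when learning the weights lowers this threshold.

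Section 2 defines the problem, and Section 3 describes three ways to merge local lassos. Section 4 states the results and explains the ideas behind them. Section 5 compares them with earlier work. Full proofs are in the Appendix.

## 2 Problem Setting

Machine $i$ holds a fixed design $X_i\in\mathbb R^{n\times d}$ whose columns have squared norm at most $n$. All responses are independent. The response $y$ at covariate $x$ has density
$$\exp\big(y\,x^Tw-\psi(x^Tw)\big),\qquad 0\le\psi''\le1\text{ on }\mathbb R,\tag{1}$$
with respect to a fixed measure. This covers logistic regression and linear regression with standard Gaussian noise. We allow $n<d$.

A *local learner* is any measurable map from one machine's data and private randomness to a vector $\hat w_i\in\mathbb R^d$. The learners may differ between machines and may know everything except $w$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{\hat w_1,\dots,\hat w_m\}$. The *span risk* is
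$$R=\inf_{\text{learners}}\ \sup_{\|w\|_0\le s}\ \mathbb E\|w-Pw\|^2.\tag{2}$$
Every span merge has worst-case risk at least $R$, however it selects its weights.

Our sharpest results concern the *orthogonal model*, which is Gaussian linear regression with $X_i^TX_i=nI$. The local least squares estimate
$$z_i\sim N(w,I/n)$$
is then sufficient, so we regard each learner as a randomized function of $z_i$. The local lasso is $\mathrm{st}_\lambda(z_i)$, where $\mathrm{st}_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ acts coordinatewise. As $s/d\to0$, the minimax risk of one machine is $(2+o(1))s\log(d/s)/n$, and pooling divides it by $m$ [8].

In this model, suppose OWA runs least squares on an independent orthogonal sample of size $n_0$ in its second round. Its risk is then at most $\mathbb E\|w-Pw\|^2+m/n_0$. So $R$ is the risk of OWA with the best local learners and unlimited second-round data.

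## 3 Merging Local Lassos

### 3.1 Warmup: The Naive Average

Averaging divides the variance by $m$, so each machine can regularize less than it would alone. With $n\lambda^2=2\log(1+d/sm)$, the average of the local lassos in the orthogonal model has risk at most
$$\frac{5s}{n}\log\Big(1+\frac d{sm}\Big).\tag{3}$$

### 3.2 The Rescaled Average

Now suppose all nonzero entries of $w$ have magnitude $\mu$. The mean of a local lasso is then a fixed multiple of $w$, and rescaling the average makes it unbiased. This works even when $\lambda>\mu$, where each machine discards most of the true coordinates.

### 3.3 Voting

For larger $\lambda$, most local lassos have at most one nonzero entry. The span then contains coordinate vectors, and the weights can treat each of them separately. Algorithm 1 uses this to carry out a version of the voting rule of Amiraz et al. [1] inside the span.

> **Algorithm 1** Voting in the span
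>
> Preconditions: the parameters $\lambda$, $\mu$ and $k_0$ are given
>
> Each machine $i$ independently:
> - sends $\hat w_i=\mathrm{st}_\lambda(z_i)$ to the master
>
> The master:
> - counts $\hat w_i$ as a vote for $e\in\{\pm e_1,\dots,\pm e_d\}$ if it is a positive multiple of $e$
> - returns $\mu$ times the sum of all $e$ with at least $k_0$ votes

## 4 Analysis

We first give two lower bounds that place no conditions on the local learners. We then add a symmetry condition and find the recovery threshold.

### 4.1 The Main Idea: One Subspace Covers Many Spans

Fix a parameter $w'$, and imagine training each local learner on many datasets drawn under $w'$. Now perturb one coordinate $j$. If the perturbation is small, rejection sampling finds a dataset from the perturbed law among those already drawn. So the perturbed span lies in a subspace that was built without knowing $j$. A subspace of small dimension is almost orthogonal to most $e_j$.

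**Lemma 1.** *Assume model (1). Let $\mu>0$, $0<\alpha<1/2$, $\ell=\log(m/\alpha)$ and $\Lambda=\exp(\mu^2/2+\mu\sqrt{2\ell})$. Let $\Pr_j$ denote probability under $w'+\mu e_j/\sqrt n$. For any local learners, any nonempty set $J$ of coordinates and any $t>0$,*
$$\frac1{|J|}\sum_{j\in J}\Pr\nolimits_j\big[\|Pe_j\|^2>t\big]\le2\alpha+\frac{m\lceil2\Lambda\ell\rceil}{t|J|}.$$

Applying this to each coordinate of the support gives our first result.

**Theorem 2.** *Assume model (1), and fix $\kappa\in(0,1)$. As $d/s\to\infty$, uniformly over $n$, the designs and $m\le(d/s)^{1-\kappa}$,*
$$R\ge(2-o(1))\,\frac sn\Big(\sqrt{\log(d/s)}-\sqrt{\log m}\Big)^2.\tag{4}$$
*In the orthogonal model with $s=d^{o(1)}$ and $m=\lceil d^b\rceil$ for fixed $0<b<1$, this bound is attained:*
$$R=(2+o(1))(1-\sqrt b)^2\,\frac{s\log d}{n}.$$

In the orthogonal model, every span merge in the range of (4) therefore loses a factor of order $m$ against pooling. The loss is not caused by limited communication. Sending the vectors $z_i$ and thresholding their average attains the pooled rate with messages of the same length.

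### 4.2 Bounding the Risk at Every Sparsity

Theorem 2 says nothing once $m$ reaches $d/s$. The next result covers that transition and shows that (3) has the best possible order.

**Theorem 3.** *Assume the orthogonal model, and fix $\kappa\in(0,1/2)$. There is $c_\kappa>0$ such that for all large $d$, all $1\le s\le d$ and all $m\le\max\{d^{1/2-\kappa},(d/s)^{1-\kappa}\}$,*
$$c_\kappa\,\frac sn\log\Big(1+\frac d{sm}\Big)\le R\le\frac{5s}n\log\Big(1+\frac d{sm}\Big).$$

The difficulty is that the local models may be nearly linearly dependent. We construct a linear map that barely moves a random $w$ but makes the local models nearly orthogonal. Large cancelling weights then give no advantage.

### 4.3 The Symmetry Condition

**Definition 1.** A learner in the orthogonal model is *symmetric* if, for every signed permutation matrix $G$, its output on $Gz$ has the same law as $G$ times its output on $z$.

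The lasso, ridge regression, the elastic net and best subset selection with random tie breaking are all symmetric. The machines may use different methods and different regularization strengths.

### 4.4 When Learned Weights Help

Fix $a,b,r>0$ with $a+b<1$, and let
$$s=\lceil d^a\rceil,\qquad m=\lceil d^b\rceil,\qquad \mu=\sqrt{2r\log d/n}.$$
Let $\Theta$ be the set of $s$-sparse vectors with entries in $\{0,\pm\mu\}$. The *relative risk* of $\hat w$ is $\sup_{w\in\Theta}\mathbb E\|\hat w-w\|^2/(s\mu^2)$. The zero vector has relative risk one. Define
$$r_{\rm ave}=\begin{cases}(\sqrt{1-a+b}-\sqrt b)^2,&3b\le1-a,\\ (1-a-b)/2,&3b>1-a,\end{cases}\qquad r_{\rm vote}=(1-\sqrt b)^2,$$
and let $r_*=\min\{r_{\rm ave},r_{\rm vote}\}$.

**Theorem 4.** *Assume the orthogonal model, and let $d\to\infty$. Tuning parameters may depend on $a,b,r,d,n$.*

1. *(Fixed weights.) If $r>r_{\rm ave}$, a rescaled average of local lassos has relative risk $o(1)$. If $r<r_{\rm ave}$, every combination of arbitrary local learners with nonrandom weights has relative risk at least $1-o(1)$.*
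2. *(Learned weights.) If $r>r_*$, the rescaled average or Algorithm 1 has relative risk $o(1)$. If $r<r_*$ and the learners are symmetric, then even $Pw$ has relative risk $1-o(1)$.*

Comparing the formulas, learned weights lower the threshold exactly when
$$a<\begin{cases}b,&b\le1/4,\\(3\sqrt b-1)(1-\sqrt b),&b>1/4.\end{cases}\tag{5}$$
The right side has maximum $1/3$, attained at $b=4/9$. For example, $a=0.1$ and $b=0.64$ give $r_{\rm ave}=0.13$ and $r_*=0.04$.

*Remark 1.* The proof of Theorem 2 gives the lower bound in part 2 without symmetry when $r<(\sqrt{1-a}-\sqrt b)^2$. The gap between this value and $r_*$ vanishes as $a\to0$ or $b\to0$.

## 5 Other Estimators and Lower Bounds

Izbicki and Shelton [11] identify $\|w-Pw\|$ as the quantity that controls OWA, and they bound it by $O(\sqrt{d/mn})$. Their proof uses a tail condition at level $t/m$. This assumes in effect that the best single local model already has that accuracy. We use no such condition. Lu et al. [13] observe experimentally that OWA degrades on sparse problems as the data are split further. Theorem 2 shows that changing the local solver or the second-round objective cannot give the pooled worst-case rate.

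Lee et al. [12] note that naively averaged lassos keep the error of a single machine. Their remedy, like that of Battey et al. [2], ends with a thresholding step that leaves the span. Our results show that leaving the span is necessary in the range of Theorem 2. Dobriban and Sheng [6] compute optimal weights for local ridge estimators in a dense random effects model.

Derumigny and Schmidt-Hieber [5] prove that, for $s\ll\sqrt d$, a sparse estimator with small bias must have large variance. This is the closest earlier lower bound, and it constrains merges with fixed weights. Our baseline in Theorem 4.1 follows their change of expectation method. Such bounds do not transfer to the span, since learned weights beat the best fixed weights in region (5).

Amiraz et al. [1] show that voting recovers the support with about $d^{(1-\sqrt r)^2}$ machines, so the achievability of $r_{\rm vote}$ by voting is due to them. Our contribution is the converse for spans. It is distinct from communication lower bounds such as [4], because our machines send $d$ real numbers with unlimited precision. The two branches of $r_{\rm ave}$ come from a truncated second moment, as in the sparse detection boundary studied by Donoho and Jin [7].

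Several of our tools have known origins. Lemma 1 uses a coupling like that of Haghtalab et al. [10]. The linear map behind Theorem 3 is a regularized form of Forster's transform [9], and the accompanying matrix estimate is in the spirit of Ben-Aroya et al. [3]. One step in Theorem 4 adapts an argument of Odlyzko [14].

## 6 Conclusion

We bounded how well a span of local models can approximate a sparse parameter. For $d/s\to\infty$ and $m\le(d/s)^{1-\kappa}$, it cannot improve on the order $s\log(d/s)/n$. In the orthogonal model, local lassos attain the optimal order in the range of Theorem 3, and the optimal threshold among symmetric learners. We have not determined whether symmetry can be removed from Theorem 4 in general.

## Appendix: Proofs

In the orthogonal model, we multiply $w$, $z_i$, $\lambda$ and the signal magnitude by $\sqrt n$, so that $z_i\sim N(w,I)$. Let $g$ be standard normal, with upper tail $\bar\Phi$. We use three elementary facts:
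$$|\mathbb E\,\mathrm{st}_\lambda(x+g)-x|\le\min\{|x|,\lambda\},\qquad \operatorname{Var}\mathrm{st}_\lambda(x+g)\le1,\tag{6}$$
$$\mathbb E\,\mathrm{st}_\lambda(x+g)^2\le e^{-(\lambda-|x|)^2/2}\quad\text{for }|x|\le\lambda.\tag{7}$$

We also use two results on independent bounded random symmetric $D\times D$ matrices $Y_j$ [15, Lemma 3.4 and Theorem 1.1]. First,
$$\mathbb E\operatorname{tr}\exp\sum_jY_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{Y_j}.\tag{8}$$
Second, if $0\preceq Y_j\preceq\rho I$ and $\sum_j\mathbb EY_j\succeq\nu I$, then
$$\Pr\Big[\lambda_{\min}\Big(\sum_jY_j\Big)\le\nu/2\Big]\le De^{-\nu/(8\rho)}.\tag{9}$$

### Proof of Lemma 1

Fix a machine and a coordinate $j$. Let $L$ be the likelihood ratio of its data under $w'+\mu e_j/\sqrt n$ to its data under $w'$. An observation whose natural parameter moves from $\theta$ to $\theta+\Delta$ contributes
$$\psi(\theta+(1+p)\Delta)-(1+p)\psi(\theta+\Delta)+p\,\psi(\theta)\le p(1+p)\Delta^2/2$$
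to $\log\mathbb E_jL^p$, for $p>0$. The inequality is Taylor's theorem at $\theta+\Delta$. The column normalization gives $\sum\Delta^2\le\mu^2$. Markov's inequality with $p=\sqrt{2\ell}/\mu$ then gives $\Pr_j[L>\Lambda]\le e^{-\ell}$.

For each machine, draw $k=\lceil2\Lambda\ell\rceil$ independent datasets under $w'$ and run its learner on each. Let $V$ be the span of all $mk$ outputs. This construction does not depend on $j$.

Given $j$, accept each dataset with probability $L\,1\{L\le\Lambda\}/\Lambda$. Each draw is accepted with probability at least $1/(2\Lambda)$, so a machine has no accepted draw with probability at most $e^{-\ell}$. The first accepted draw has the law $\Pr_j[\,\cdot\mid L\le\Lambda]$, which is within $e^{-\ell}$ of $\Pr_j$ in total variation.

Hence the local models under $\Pr_j$ can be coupled with $V$ so that all of them lie in $V$, except with probability $2me^{-\ell}=2\alpha$. When they do, $\|Pe_j\|\le\|P_Ve_j\|$, where $P_V$ projects onto $V$. Finally, $\sum_j\|P_Ve_j\|^2=\dim V\le mk$, so at most $mk/t$ coordinates have $\|P_Ve_j\|^2>t$. ∎

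### Proof of Theorem 2

*Lower bound.* Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,\kappa)$. In Lemma 1, take any
$$0<\mu\le\sqrt{2(1-\gamma)\log(d/s)}-\sqrt{2\ell}.$$
Then $m\Lambda=\alpha\exp((\mu+\sqrt{2\ell})^2/2)\le(d/s)^{1-\gamma}$.

Let $S$ be a uniformly random set of $s$ coordinates, and let $w=\mu1_S/\sqrt n$. Choose $j$ uniformly from $S$. Given $S\setminus\{j\}$, the coordinate $j$ is uniform on the other $d-s+1$ coordinates. Lemma 1 with $t=\alpha/s$ gives
$$\Pr\big[\|Pe_j\|^2>\alpha/s\big]\le2\alpha+\frac{sm\lceil2\Lambda\ell\rceil}{\alpha(d-s+1)}\le3\alpha$$
once $d/s$ is large. So the set $B=\{j\in S:\|Pe_j\|^2>\alpha/s\}$ has $\mathbb E|B|\le3\alpha s$. By the triangle inequality,
$$\|P1_S\|\le\|1_B\|+\sum_{j\in S\setminus B}\|Pe_j\|\le\sqrt{|B|}+\sqrt{\alpha s}.$$
Thus $\mathbb E\|P1_S\|^2\le8\alpha s$, and $R\ge(1-8\alpha)s\mu^2/n$. Take the largest allowed $\mu$, let $d/s\to\infty$, and then let $\alpha,\gamma\to0$. This proves (4).

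*Upper bound.* Let $t=\sqrt{2\log d}$. Machine 1 returns $\mathrm{st}_t(z_1)$. Every other machine returns $e_j$ for a uniformly chosen $j$ with $|z_{ij}|\ge t$, or zero if there is none. The span contains the vector that equals $w$ on the chosen coordinates and $\mathrm{st}_t(z_1)$ elsewhere.

Fix $0<b'<b$, and let $\mu=(1-\sqrt{b'})t$. Suppose $|w_j|\ge\mu$. On each machine, the expected number of other coordinates of magnitude at least $t$ is at most $s$. By independence and Jensen's inequality, the machine chooses $j$ with probability at least
$$\bar\Phi(t-\mu)/(s+1)=d^{-b'+o(1)}.$$
So $j$ is never chosen with probability at most $\exp(-d^{b-b'+o(1)})$, independently of $z_1$.

By (6) and (7), coordinates with $|w_j|\ge\mu$ contribute $o(1)$ to the risk. The other nonzero coordinates contribute at most $\mu^2+1$ each, and the zero coordinates contribute at most one in total. Let $b'\to b$. ∎

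### Proof of Theorem 3

Let $\zeta=d/sm$. By (6) and (7), the average in Section 3.1 has risk at most
$$s\lambda^2+\frac sm+\frac dme^{-\lambda^2/2}=s\Big(2\log(1+\zeta)+\frac1m+\frac\zeta{1+\zeta}\Big)\le5s\log(1+\zeta).$$
Here we used $1/m\le\min\{1,\zeta\}\le2\log(1+\zeta)$. This proves (3).

If $m>d^{1/2-\kappa}$, the lower bound follows from Theorem 2. So assume $m\le d^{1/2-\kappa}$.

**Step 1: The prior.** Let $\epsilon=s/2d$ and $\mu^2=c\log(1+\zeta)$, where $c\in(0,1)$ will be small. Let the $w_j$ be independent, equal to each of $\pm\mu$ with probability $\epsilon/2$ and to zero otherwise. Then
$$\Pr[s/4\le\|w\|_0\le s]\ge p_0$$
for an absolute $p_0>0$. For $s\ge16$ this is Chebyshev's inequality, and for $s<16$ we have $\Pr[\|w\|_0=s]\ge(2e)^{-s}$.

Let $z\sim N(w,I)$, and let $L_x$ be the likelihood ratio of $N(x,1)$ to $N(0,1)$. The marginal density of $z_j$ is at least half the standard normal density. So for any centered function $h$ of $w_j$, Cauchy–Schwarz gives
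$$\mathbb E\big(\mathbb E[h\mid z_j]\big)^2\le2\,\mathbb E_g\big(\mathbb E_{w_j}[h\,(L_{w_j}(g)-1)]\big)^2\le\delta\,\mathbb Eh^2,\tag{10}$$
where $\delta=2\epsilon(e^{\mu^2}-1)$. Since $(1+\zeta)^c-1\le c\zeta$, we have $m\delta\le c$. Taking adjoints gives the same contraction with the roles of $w_j$ and $z_j$ exchanged.

Fix the learners' random seeds. Let $B=\mu+\sqrt{6\log d}$, and replace $\hat w_i$ by zero when $\|z_i\|_\infty>B$. This changes the span with probability $o(1)$. On $[-B,B]$, each conditional density of $z_j$ given $w_j$ is at most $\Lambda=2e^{\mu B}$ times the marginal density. Choose $c$ so that $\Lambda\le d^{\kappa/2}$ for large $d$.

**Step 2: The linear map.** Let $\eta=d^{-1/2}$. We claim there is a nonrandom matrix $0\preceq T\preceq I$ such that the vectors $q_i=T\hat w_i/\|T\hat w_i\|$ satisfy
$$\operatorname{tr}(I-T^2)\le m/\eta,\qquad\sum_i\mathbb E\,q_iq_i^T\preceq\eta I.\tag{11}$$
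Here $q_i=0$ if $T\hat w_i=0$, and the expectation includes the prior.

We may normalize so that $\|\hat w_i\|\le1$. For $\tau>0$, the function
$$\operatorname{tr}A-\log\det A+\eta^{-1}\sum_i\mathbb E\log(\tau+\hat w_i^TA\hat w_i)$$
has compact sublevel sets in the positive definite cone. So it has a minimizer $T_\tau^2$ with $T_\tau\succ0$. The first order condition is
$$I-T_\tau^2=\eta^{-1}\sum_i\mathbb E\,\frac{T_\tau\hat w_i\hat w_i^TT_\tau}{\tau+\|T_\tau\hat w_i\|^2}.$$
The right side is positive semidefinite with trace at most $m/\eta$, and the left side is at most $I$. Take a subsequential limit $T$ as $\tau\to0$. Fatou's lemma, applied to each quadratic form, gives (11).

**Step 3: Near orthogonality.** Evaluate all the learners at the same input $z$, and set
$$N(z)=\sum_iq_i(z)q_i(z)^T,\qquad M(w)=\mathbb E[N\mid w].$$
The actual machines are independent given $w$, so
$$\mathbb E\sum_{i\ne i'}\langle q_i,q_{i'}\rangle^2\le\mathbb E\|M\|_F^2.$$
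We bound the right side using the Hoeffding decomposition over the independent coordinates. The constant term contributes $\|\mathbb EN\|_F^2\le\eta m$. Conditional expectation acts on each coordinate separately, so by the adjoint of (10) it multiplies the squared norm of a term of degree $k$ by at most $\delta^k$. The terms of degree two or more therefore contribute at most $\delta^2\,\mathbb E\|N\|_F^2\le\delta^2m^2\le c^2$.

It remains to bound $W=\sum_j\mathbb E\|M_j\|_F^2$, where $M_j=\mathbb E[N\mid w_j]-\mathbb EN$. Since $N$ vanishes when $\|z\|_\infty>B$, we have $0\preceq\mathbb E[N\mid w_j]\preceq\Lambda\eta I$. The matrices $Z_j=\mathbb E[M_j\mid z_j]$ are independent and centered. They satisfy
$$\|Z_j\|_{\rm op}\le\Lambda\eta,\qquad\sum_j\operatorname{tr}\mathbb EZ_j^2\le W,\qquad W=\mathbb E\Big\langle N,\sum_jZ_j\Big\rangle.$$
Let $\theta=1/(2\Lambda\eta)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\log\mathbb Ee^{\theta Z_j}\preceq\theta^2\mathbb EZ_j^2$. By (8), the matrix
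$$F=\theta\sum_jZ_j-\theta^2\sum_j\mathbb EZ_j^2$$
has $\mathbb E\operatorname{tr}e^F\le d$. Jensen's inequality then gives $\mathbb E\lambda_{\max}(F)_+\le\log(1+d)$. Since $N\succeq0$ and $\operatorname{tr}N\le m$,
$$\theta W-\theta^2\eta W\le\mathbb E\langle N,F\rangle\le m\log(1+d).$$
Hence $W\le4\Lambda\eta m\log(1+d)=o(1)$.

By Markov's inequality, $\sum_{i\ne i'}\langle q_i,q_{i'}\rangle^2\le1/4$ except with probability $4c^2+o(1)$. On this event, the Gram matrix of the nonzero $q_i$ is at least $I/2$.

**Step 4: The projection.** On the same event, any unit vector $x$ in the span has $Tx=\sum_iv_iq_i$ with $\|v\|^2\le2$. Writing $\langle w,x\rangle=\langle(I-T)w,x\rangle+\langle w,Tx\rangle$ gives
$$\|Pw\|^2\le Q:=2\|(I-T)w\|^2+4\sum_i\langle q_i,w\rangle^2.$$
By (11), $\mathbb E\|(I-T)w\|^2\le\epsilon\mu^2m/\eta$. Given $z_i$, the coordinates of $w$ are independent, with variances at most $\Lambda\epsilon\mu^2$ whenever $q_i\ne0$. Together with (10), this gives
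$$\mathbb E\langle q_i,w\rangle^2\le\mathbb E\|\mathbb E[w\mid z_i]\|^2+\Lambda\epsilon\mu^2\le(\delta d+\Lambda)\epsilon\mu^2.$$
So $\mathbb EQ\le(2c+o(1))s\mu^2$, and $\Pr[Q>s\mu^2/8]\le16c+o(1)$.

Decrease $c$ until $16c+4c^2\le p_0/2$. For large $d$, with probability at least $p_0/4$, the vector $w$ is $s$-sparse and $\|w-Pw\|^2\ge s\mu^2/8$. Therefore $R\ge p_0s\mu^2/32$. ∎

### Proof of Theorem 4

Define the strictly increasing function
$$\phi(r)=\max_{0\le x\le\sqrt b}\,(r+2x\sqrt r-x^2)=2r-(\sqrt r-\sqrt b)_+^2.$$
Then $r_{\rm ave}$ is the solution of $\phi(r)=1-a-b$. Taking $x=\sqrt b$ shows that
$$r_{\rm ave}\le(\sqrt{1-a+b}-\sqrt b)^2.\tag{12}$$

**The rescaled average.** Let $r>r_{\rm ave}$. Choose $0<x<\sqrt b$ with $r+2x\sqrt r-x^2>1-a-b$, and set $\lambda=\mu+x\sqrt{2\log d}$. Then
$$\theta:=\mathbb E\,\mathrm{st}_\lambda(\mu+g)=\int_{\lambda-\mu}^{\lambda+\mu}\bar\Phi(u)\,du=d^{-x^2+o(1)}.$$
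The estimator $(\mu/m\theta)\sum_i\mathrm{st}_\lambda(z_i)$ is unbiased on $\Theta$. By (7), its relative risk is at most
$$\frac{s\,d^{-x^2}+d^{1-(\sqrt r+x)^2}}{sm\theta^2}=d^{x^2-b+o(1)}+d^{1-a-b-(r+2x\sqrt r-x^2)+o(1)}=o(1).$$

**Voting.** Let $r_{\rm vote}<r\le r_{\rm ave}$. By (12), $a<b$. Choose $x$ with $\max\{\sqrt a,1-\sqrt r\}<x<\sqrt b$. Set $\lambda=\mu+x\sqrt{2\log d}$ and $k_0=\lceil2/(1-b)\rceil$.

A machine keeps a given true coordinate, with the correct sign, with probability $d^{-x^2+o(1)}$. Independently, it keeps some other coordinate with probability at most $sd^{-x^2}+d^{1-(\sqrt r+x)^2}=o(1)$. So each true signed coordinate gets a binomial number of votes with mean $d^{b-x^2+o(1)}$. Each false signed coordinate gets $k_0$ votes with probability at most $(m/d)^{k_0}=O(d^{-2})$. The expected number of mistakes is $o(1)$, and each costs at most $4\mu^2$.

**Notation for the lower bounds.** Let $r<r_{\rm ave}$, and take $b'$ slightly larger than $b$. Set
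$$t=\mu+\sqrt{2b'\log d},\qquad L(x)=e^{\mu x-\mu^2/2},\qquad\Lambda=L(t)=d^{r+2\sqrt{rb'}},\qquad\beta=d^{-b'}.$$
For $w_j\in\{0,\mu\}$ we have $\Pr[|z_{ij}|>t]\le\beta$. Also,
$$\chi:=\mathbb E[L(g)^21\{g\le t\}]=e^{\mu^2}\bar\Phi(2\mu-t)\le d^{2r-(\sqrt r-\sqrt{b'})_+^2}.$$
By the definition of $\phi$ and (12), we can choose $b'$ and $\gamma>0$ so that, for large $d$,
$$m\beta\le d^{-\gamma},\qquad ms\chi/d\le d^{-\gamma},\qquad s\Lambda/d\le d^{-\gamma}.\tag{13}$$
If $r<r_{\rm vote}$ as well, we can also arrange
$$m\Lambda/d\le d^{-\gamma}.\tag{14}$$

**The lower bound for fixed weights.** Absorb the weights into the learners, so that $\hat w=\sum_i\hat w_i$. We may assume the relative risk is at most one. Let $S$ be a uniformly random set of size $s$, let $j$ be uniform in $S$, and set $w=\mu1_S$ and $w'=w-\mu e_j$.

Fix $S$ and $j$. Let $U$ be coordinate $j$ of $\hat w_i$, and let $\Delta=\mathbb E_w[U-\mathbb E_{w'}U]$. Split this expectation according to whether $z_{ij}\le t$, and apply Cauchy–Schwarz to each part:
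$$|\Delta|\le\sqrt{\chi\operatorname{Var}_{w'}U}+\sqrt{\beta\operatorname{Var}_wU}+\beta|\Delta|.$$
Let $Y$ be coordinate $j$ of $\hat w$. Summing over the independent machines gives
$$|\mathbb E_wY|\le|\mathbb E_{w'}Y|+2\sqrt{m\chi\operatorname{Var}_{w'}Y}+2\sqrt{m\beta\operatorname{Var}_wY}.$$
Now average over $S$ and $j$. The risk bound makes the average of $\mathbb E_{w'}Y^2$ at most $s\mu^2/(d-s)$, and the average of $\operatorname{Var}_wY$ at most $\mu^2$. By (13), the average of $|\mathbb E_wY|$ is $o(\mu)$. So the average squared bias of $\hat w$ is at least $(1-o(1))s\mu^2$.

**The lower bound for the span.** Let $r<r_*$. Let the $w_j$ be independent, equal to $\mu$ with probability $\epsilon=(s-s^{2/3})/d$ and to zero otherwise. With probability $1-o(1)$, we have $w\in\Theta$ and $\|w\|^2=(1-o(1))s\mu^2$. It suffices to show that $\|Pw\|^2/(s\mu^2)\to0$ in probability.

Let $\mathcal N$ be the set of zero coordinates of $w$. Whenever we condition on $w$, we may assume $|\mathcal N|\ge d/2$. Given $w$, the pairs $(z_i,\hat w_i)$ are independent. By symmetry, each pair is invariant in law under signed permutations of $\mathcal N$.

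Call $j$ *quiet* for machine $i$ if $|z_{ij}|\le t$. Given $(z_i,\hat w_i)$, the coordinates of $w$ are independent, and $w_j\ne0$ with probability $p_{ij}=\epsilon L(z_{ij})/(1-\epsilon+\epsilon L(z_{ij}))$. Hence
$$p_{ij}\le2\epsilon\Lambda\ \text{ for quiet }j,\qquad\mathbb E\sum_{j\text{ quiet}}p_{ij}^2\le2d\epsilon^2\chi.\tag{15}$$

*Step 1: Splitting each model.* Let $k=\lceil\log^3d\rceil$ and $K=\lceil4\log_2d\rceil$. Let $\alpha_i$ be the $k$th largest value of $|\hat w_{ij}|$ over quiet $j$, or zero if there are fewer than $k$ quiet coordinates. For $1\le l\le K$, define the level
$$A_{il}=\{j\text{ quiet}:2^{-l}\alpha_i<|\hat w_{ij}|\le2^{1-l}\alpha_i\}.$$
Call a level *large* if it has at least $k$ elements. We split the coordinates of $\hat w_i$ into three groups.

- The *head* $H_i$ contains the coordinates that are not quiet, those with $|\hat w_{ij}|>\alpha_i$, and the levels that are not large. It has at most $k(K+1)$ quiet coordinates.
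- Each large level gives a unit vector $q_{il}$, the normalized restriction of $\hat w_i$ to $A_{il}$. Its nonzero squared entries lie between $1/(4|A_{il}|)$ and $4/|A_{il}|$.
- The *remainder* contains all other entries. These have magnitude at most $d^{-4}\alpha_i$.

Let $H=\bigcup_iH_i$. By (13), (14) and (15),
$$\mathbb E|H\setminus\mathcal N|\le sm\beta+2mk(K+1)\epsilon\Lambda=o(s).\tag{16}$$
Also $\mathbb E|H|\le dm\beta+mk(K+1)$. So $|H|+m\le d^{1-\gamma/2}$ with probability $1-o(1)$.

*Step 2: Free coordinates.* Fix $i$, and let $V_i$ be the span of the other local models restricted to $\mathcal N$. Choose a basis of $V_i$, and a set $J_i\subseteq\mathcal N$ of $\dim V_i$ coordinates on which that basis has the largest absolute determinant. By Cramer's rule, for each $j\in\mathcal N\setminus J_i$ there is a functional
$$f_{ij}(x)=x_j-\sum_{h\in J_i}c_{jh}x_h,\qquad|c_{jh}|\le1,$$
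that vanishes on all the other local models. Its norm is at most $\sqrt m$. Let $D_i=J_i\cup\bigcup_{i'\ne i}H_{i'}$. This set and these functionals depend only on $w$ and the other machines.

Let $A$ be a large level of machine $i$ or, when $\alpha_i>0$, the set
$$A_{i0}=\{j\text{ quiet}:|\hat w_{ij}|\ge\alpha_i\}.$$
In both cases $|A|\ge k$. By (13), (15) and a union bound over subsets, more than half of $A$ lies outside $\mathcal N$ with probability at most $(8d^{-\gamma})^{k/2}$.

Given $w$, the other machines, $|A|$ and $|A\cap\mathcal N|$, the set $A\cap\mathcal N$ is uniformly distributed in $\mathcal N$. Suppose its size is at least $k/2$ and $|D_i|\le d^{1-\gamma/2}$. The same union bound shows that more than half of it lies in $D_i$ with probability at most $(8d^{-\gamma/2})^{k/4}$.

There are at most $m(K+1)$ sets $A$. So with probability $1-o(1)$, all of them satisfy
$$|(A\cap\mathcal N)\setminus D_i|\ge|A|/4.\tag{17}$$

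*Step 3: The remainders are negligible.* Suppose $\alpha_i>0$. Condition on $w$, the other machines, the magnitudes of the entries of $z_i$ and $\hat w_i$, and the signs of $\hat w_i$ on $J_i$. The remaining signs of $\hat w_i$ on $\mathcal N$ are independent and uniform. So each $j\in(A_{i0}\cap\mathcal N)\setminus J_i$ independently has $|f_{ij}(\hat w_i)|\ge\alpha_i$ with probability at least $1/2$. When (17) holds for $A_{i0}$, no such $j$ exists with probability at most $2^{-k/4}$.

Thus with probability $1-o(1)$, every vector $x=\sum_iv_i\hat w_i$ satisfies
$$|v_i|\alpha_i\le\sqrt m\,\|x\|\quad\text{for all }i,$$
because $f_{ij}(x)=v_if_{ij}(\hat w_i)$. The remainders then contribute to $x$ a vector of norm at most $m^{3/2}d^{-7/2}\|x\|\le d^{-2}\|x\|$.

*Step 4: The large levels cannot cancel.* For $j\in\mathcal N$, let $\xi_j$ be the vector of the $j$th entries of all the $q_{il}$. Given $w$, the quantity $\|\xi_j\|^2$ is a sum over machines of independent variables in $[0,4/k]$. By permutation invariance, its mean is at most $2mK/d$. Therefore
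$$\mathbb E\big[\exp(k\|\xi_j\|^2/4)\mid w\big]\le\exp(kmK/d)\le2.$$
So with probability $1-o(1)$, every $j\in\mathcal N$ has $\|\xi_j\|^2\le8\log d/k$.

Now condition on $w$ and the magnitudes of all entries of all $z_i$ and $\hat w_i$. These determine $H$, the levels and the norms $\|\xi_j\|$. We may assume that the bound on these norms holds. By (17), we may also assume that a quarter of each large level lies in $\mathcal N\setminus H$.

The vectors $\xi_j$ are now independent. The matrix
$$G=\sum_{j\in\mathcal N\setminus H}\xi_j\xi_j^T$$
has diagonal expectation, because different machines have independent signs and the levels of one machine are disjoint. Its diagonal entries are at least $1/16$. By (9), $G\succeq I/32$ except with probability
$$mK\exp\big(-k/(1024\log d)\big)=o(1).$$

*Step 5: The projection.* Assume the events of Steps 3 and 4, and let $x$ be a unit vector in the span. Outside $H$, it equals $\sum_{i,l}c_{il}q_{il}$ plus a vector of norm at most $d^{-2}$. Since $G$ is the Gram matrix of the $q_{il}$ restricted to $\mathcal N\setminus H$, we get $\|c\|\le\sqrt{32}(1+d^{-2})\le6$. The entries of $w$ are nonnegative, so
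$$\|Pw\|\le\mu\sqrt{|H\setminus\mathcal N|}+6\Big(\sum_{i,l}\langle w,|q_{il}|\rangle^2\Big)^{1/2}+d^{-2}\|w\|,$$
where the absolute value is entrywise. The first term is $o(\mu\sqrt s)$ in probability by (16), and the third is negligible.

For the second term, $q_{il}$ is determined by $(z_i,\hat w_i)$ and is supported on quiet coordinates. Splitting into squared mean and variance gives
$$\mathbb E\big[\langle w,|q_{il}|\rangle^2\mid z_i,\hat w_i\big]\le\mu^2\Big(\sum_{j\text{ quiet}}p_{ij}^2+2\epsilon\Lambda\Big).$$
Summing over at most $mK$ large levels and applying (13), (14) and (15),
$$\mathbb E\sum_{i,l}\langle w,|q_{il}|\rangle^2\le2Ks\mu^2\Big(\frac{ms\chi}d+\frac{m\Lambda}d\Big)=o(s\mu^2).$$
Hence $\|Pw\|^2/(s\mu^2)\to0$ in probability. ∎
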